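# Necessary and Sufficient Conditions on the Domain for Network Approximation of a Mapping and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Whether feedforward networks with a suitably smooth activation can approximate every function in the Sobolev space $W_p^m(U)$ depends on the input domain $U$. Hornik, Stinchcombe, and White (1990) gave sufficient conditions on $U$ and left open the problem of finding necessary and sufficient ones. We give such a condition for every bounded open $U\subset\mathbb R^r$, every $m\ge1$ and every $1\le p<\infty$. Two capacities must agree on all condensers, taken in $U$ when $mp<r$ or $p=2$, and in a cylinder over $U$ otherwise. In three settings we obtain geometric conditions. For $m=1$, admitting curves that leave $U$ for zero length must not increase the modulus of connecting curves. For $m=1$ and finitely connected plane domains, almost no such closed curve may cut a component of the complement. For inner uniform domains and $p>1$, the two-sided boundary points must have zero $(m,p)$-capacity. On any bounded inner uniform domain, $r$ fixed additional inputs remove the obstruction.*

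**Keywords**—Approximation, Derivatives, Sobolev space, Feedforward networks, Capacity, Modulus of curves.

## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1990) (HSW) showed that single hidden layer networks can approximate a smooth mapping together with its derivatives, uniformly on compact sets. For a mapping known only to have $p$-integrable derivatives up to order $m$ on a bounded open set $U$, their result carries a hypothesis on the domain: functions smooth on all of $\mathbb R^r$ must be dense in $W_p^m(U)$.

Some hypothesis is needed. A network is defined on both sides of a crack in $U$ and is smooth across it, whereas the target may jump there. HSW recalled two sufficient conditions, the segment property and starshapedness, and observed that no necessary and sufficient condition was available. They advised examining the domain before fitting a network, and using several networks if necessary. Recent approximation theorems still assume the segment property (e.g., Neufeld & Schmocker, 2024).

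The density problem has its own literature. Lewis (1987) proved density for plane Jordan domains when $m=1$ and $p>1$. Koskela and Zhang (2016) added $p=1$, and Nandi, Rajala, and Schultz (2019) treated the seminorm formed from the derivatives of order exactly $m$. Smith, Stanoyevitch, and Stegenga (1994) obtained criteria for special classes of plane domains, and Valette (2026) studies subanalytic sets.

A natural guess is that density holds whenever the complement has positive measure near each of its points and no boundary point can be approached from two sides. Bishop (1996) disproved this with a simply connected plane domain. Thus even in the plane it has been unclear what the obstruction is.

Our purpose is to identify it. We give a criterion for all bounded open sets and all orders, in terms of the cost of separating two compact subsets of $U$. For first derivatives, which are what Jacobians, Lyapunov exponents and elasticities require, we give a criterion that involves only curves. For finitely connected plane domains it says that one explicit family of closed curves is negligible. This characterizes first order density in a class containing both Lewis's domains and Bishop's example.

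The closest precedents concern removable singularities, where $U$ is a ball with a compact null set deleted. Ahlfors and Beurling (1950), Hedberg (1974), and Vodop'yanov and Gol'dshtein (1977) characterized removability through extremal length and condenser capacity. In that setting the closure of the smooth functions is known beforehand to be the Sobolev space of the ball. For a general domain there is no such space with which to compare.

Section 2 supplies the definitions. Section 3 states the criteria and gives examples. Section 4 discusses consequences for learning and a way to repair the network when the criteria fail. Section 5 concludes. Proofs are in the Mathematical Appendix.

## 2. BACKGROUND ON CAPACITIES AND CURVES

Throughout, $U\subset\mathbb R^r$ is bounded and open, $m\ge1$, $1\le p<\infty$, and $\lambda$ is Lebesgue measure. Put

$$[f]_{k,A}^p\equiv\sum_{|\alpha|=k}\int_A|D^\alpha f|^p\,d\lambda,\qquad \|f\|_A^p\equiv\sum_{k=0}^m[f]_{k,A}^p,\qquad \|f\|\equiv\|f\|_U .$$

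The space $W=W_p^m(U)$ consists of the functions whose weak derivatives make $\|f\|$ finite. The set $C^\infty(U)\cap W$ is always dense in $W$ (Meyers & Serrin, 1964). Let $H=H_p^m(U)$ be the closure in $W$ of the restrictions of functions in $C_0^\infty(\mathbb R^r)$.

DEFINITION 2.1. *$U$ is $(m,p)$-regular if $H=W$.* □

Let $\Sigma(G)$ be the set of output functions of single hidden layer networks with activation $G$. We assume that $G$ is $l$-finite for some $l\ge m$, meaning that $G\in C^l(\mathbb R)$ and $0<\int|D^lG|\,d\lambda<\infty$. The logistic function qualifies for every $l\ge1$.

By Corollary 3.4 of HSW, $\Sigma(G)$ approximates each function in $C_0^\infty(\mathbb R^r)$, with its derivatives up to order $m$, uniformly on compacta. Conversely, a network of any depth with activation $G$ belongs to $C^m(\mathbb R^r)$, so its restriction lies in $H$ by mollification. Hence *the closure of the networks in $W$ is $H$*. They are dense exactly when $U$ is $(m,p)$-regular.

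DEFINITION 2.2. *A condenser is a pair $(E,F)$ of disjoint compact subsets of $U$, possibly empty. A function separates it if $f\le-1$ on $E$ and $f\ge1$ on $F$. Put*

$$\operatorname{cap}(E,F)\equiv\inf\{\|f\|^p: f\in C^\infty(U)\text{ separates }(E,F)\},$$
$$\operatorname{cap}^*(E,F)\equiv\inf\{\|f\|^p: f\in C_0^\infty(\mathbb R^r)\text{ separates }(E,F)\}.\qquad\square$$

Clearly $\operatorname{cap}\le\operatorname{cap}^*$. When $\lambda(\partial U)=0$, $\operatorname{cap}^*$ is the limit as $\varepsilon\to0$ of $\operatorname{cap}$ computed in the $\varepsilon$-neighborhood of $U$. Equality then says that thickening the domain does not make the capacity jump.

Our curves are compact and rectifiable, and are parametrized by arc length. The *$p$-modulus* of a family $\Gamma$ of nonconstant curves is

$$M_p(\Gamma)\equiv\inf\Big\{\int\rho^p\,d\lambda:\ \rho\ge0\text{ Borel},\ \int_\gamma\rho\,ds\ge1\text{ for all }\gamma\in\Gamma\Big\}.$$

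Functions $\rho$ in this set are called *admissible*. Modulus is countably subadditive. It vanishes exactly when some $\rho\in L_p$ has infinite integral along every curve of the family (Fuglede, 1957). "Almost every curve" refers to these null families.

DEFINITION 2.3. *A curve $\gamma$ is nearly interior if $\{t:\gamma(t)\notin U\}$ has measure zero. We write $M(E,F)$ for the $p$-modulus of the curves in $U$ joining $E$ to $F$, and $M^*(E,F)$ for that of the nearly interior curves joining them.* □

A nearly interior curve may pass through a crack, or through a Cantor set of cracks. If $\lambda(\partial U)=0$, then $M^*(E,F)$ is simply the modulus of the curves joining $E$ to $F$ in $\operatorname{cl}U$.

Our last definition describes domains that may have cracks but have no outward cusps.

DEFINITION 2.4. *Let $r\ge2$. A connected $U$ is inner uniform if there is $L\ge1$ with the following property. Any two points joined in $U$ by a curve of diameter $d$ are joined in $U$ by a curve $\gamma$ of length $\ell\le Ld$ satisfying*

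$$\operatorname{dist}(\gamma(t),\partial U)\ge\min(t,\ell-t)/L .$$

*A point $z\in\partial U$ is two-sided if, for some open ball $B$ containing $z$, it lies in the closures of two different components of $U\cap B$.* □

Examples of inner uniform domains are Lipschitz domains, the slit disc, and simply connected plane John domains (see Väisälä, 1998).

For $p>1$, let $\mathcal K_m$ be the Bessel kernel of order $m$. The *Bessel capacity* of $Z\subset\mathbb R^r$ is

$$C_{m,p}(Z)\equiv\inf\Big\{\int h^p\,d\lambda: h\ge0,\ \mathcal K_m*h\ge1\text{ on }Z\Big\}.$$

It is countably subadditive. A $d$-dimensional cube has capacity zero exactly when $mp\le r-d$. If $mp>r$, only the empty set has capacity zero. See Adams and Hedberg (1996).

## 3. MAIN RESULTS

Our first result assumes nothing about the boundary.

THEOREM 3.1. *Let $U\subset\mathbb R^r$ be bounded and open, $m\ge1$ and $1\le p<\infty$.*

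*(a) If $mp<r$, then $U$ is $(m,p)$-regular if and only if $\operatorname{cap}(E,F)=\operatorname{cap}^*(E,F)$ for every condenser. It suffices to test finite unions of closed balls.*

*(b) In general, fix an integer $k\ge0$ with $mp<r+k$. Then $U$ is $(m,p)$-regular if and only if the condition in (a) holds in $U\times(0,1)^k$.*

*(c) If $p=2$, then for all $m$ and $r$, $U$ is $(m,2)$-regular if and only if $\operatorname{cap}(\varnothing,B)=\operatorname{cap}^*(\varnothing,B)$ for every closed ball $B\subset U$.* □

For $m\ge2$, cutting a function along its level sets takes it out of $W_p^m$, so the usual passage from capacities to functions is unavailable. We show instead that a condenser made of many small balls can imitate an arbitrary smooth source term. The effect of such clouds of balls is familiar from homogenization (Cioranescu & Murat, 1982).

For first derivatives there is a criterion that mentions no function space.

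THEOREM 3.2. *Let $U\subset\mathbb R^r$ be bounded and open and $1\le p<\infty$. The following are equivalent:*

*(a) $U$ is $(1,p)$-regular;*

*(b) $M^*(E,F)=M(E,F)$ for every condenser.*

*If $p>1$, they are also equivalent to:*

*(c) there is $C<\infty$ such that $M^*(E,F)\le C\,M(E,F)$ for every condenser.* □

Thus networks fail exactly when passing through the boundary improves the connection between two parts of the domain. For $p>1$, any improvement forces arbitrarily large improvements.

In HSW's example $U=(a,b)\cup(b,c)$, take one point from each interval. Then $M=0<M^*$. When $U$ is a ball minus a compact null set, Theorem 3.2 becomes a removability criterion of the classical kind. Any general condition must therefore be fine enough to decide removability.

In the plane we can say more. Call a closed nearly interior curve a *cut* if it has different winding numbers about two points, not on the curve, that belong to the same component of $\mathbb R^2\setminus U$.

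THEOREM 3.3. *Let $U\subset\mathbb R^2$ be bounded, open and connected, and suppose that $\mathbb R^2\setminus U$ has finitely many components. For $1\le p<\infty$, $U$ is $(1,p)$-regular if and only if the family of cuts has $p$-modulus zero.* □

Suppose each component of the complement is the closure of a connected open set. Nearly interior curves miss these open sets, so there are no cuts. This gives the Jordan domain theorems of Lewis and of Koskela and Zhang. Bishop's domain, on the other hand, must carry cuts of positive modulus although it has no two-sided points.

The theorem also yields exact exponents. Let $U$ coincide near the origin with $\{|x_2|<|x_1|^\beta\}$, where $\beta\ge1$, and let the two horns be joined elsewhere by a smooth band. Every cut passes through the origin.

- If $p\le1+\beta$, the function $(|x|\log(1/|x|))^{-1}$, restricted to a neighborhood of the origin, lies in $L_p(U)$ and has infinite integral along every cut.
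- If $p>1+\beta$, the curves $x_2=s|x_1|^\beta$, $|s|<1$, closed through the band, have positive modulus by Hölder's inequality.

Networks are therefore dense in $W_p^1(U)$ exactly when $p\le1+\beta$.

On inner uniform domains there is an explicit condition at every order.

THEOREM 3.4.  *Let $U\subset\mathbb R^r$ be bounded and inner uniform, $m\ge1$ and $1<p<\infty$. Then $U$ is $(m,p)$-regular if and only if its two-sided points have $C_{m,p}$-capacity zero.* □

For example, let $U$ consist of two cubes whose closures meet in a $d$-dimensional face, joined elsewhere by a tube. Then $U$ is regular exactly when $mp\le r-d$. If two cubes in $\mathbb R^3$ touch along an edge, networks are dense in $W_2^1(U)$ but not in $W_2^2(U)$.

## 4. NETWORK IMPLEMENTATION AND REMARKS ON LEARNING

Theorem 3.1 can be read as a statement about classification. The number $\operatorname{cap}(E,F)^{-1/p}$ is the largest margin with which a function of unit Sobolev norm can separate the classes $E$ and $F$. The corresponding margin for networks is $\operatorname{cap}^*(E,F)^{-1/p}$. Under the conditions of (a) or (c), networks approximate all Sobolev functions exactly when they approach the best margin in every such problem.

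Failure of regularity also affects training by energy minimization. For $\nu\in C_0^\infty(U)$, put

$$J_\nu(f)\equiv\|f\|^p-p\int_U\nu f\,d\lambda .$$

By Lemma A.2, on each irregular domain there is a $\nu$ for which the infimum of $J_\nu$ over networks of all widths and depths exceeds its infimum over $W$. No optimization method can close this gap.

HSW proposed using separate networks on separate pieces of the domain. Hu, Lin, and Lai (2022) instead give one network an extra input labelling the side of an interface. The next result shows that a fixed number of extra inputs suffices on every bounded inner uniform domain, however its cracks branch or accumulate.

THEOREM 4.1. *Let $U\subset\mathbb R^r$ be bounded and inner uniform. There is $\phi\in C^\infty(U;\mathbb R^r)$, with all derivatives bounded, having the following property. If $G$ is $l$-finite, $1\le m\le l$ and $1\le p<\infty$, then the functions $g(x,\phi(x))$, with $g$ a single hidden layer network on $2r$ inputs, are dense in $W_p^m(U)$.* □

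The map $\phi$ depends only on $U$.

## 5. SUMMARY AND CONCLUDING REMARKS

We have given necessary and sufficient conditions on a bounded open set for networks to be dense in its Sobolev spaces. For first derivatives the conditions are geometric on every such set. For higher derivatives and $p>1$ they are geometric on inner uniform domains.

Two limitations remain. For $m\ge2$ on arbitrary sets, our criterion is capacitary and may be hard to verify; we have no description by curves there. Also, we do not know whether the cylinder in Theorem 3.1(b) is needed when $m\ge2$, $p\ne2$ and $mp\ge r$.

## MATHEMATICAL APPENDIX

The space $H$ contains $C_0^\infty(U)$ and is stable under multiplication by functions in $C^\infty(\mathbb R^r)$. When $m=1$, it contains the restrictions of Lipschitz functions on $\mathbb R^r$. We write $|\nabla f|$ for the Euclidean length of the gradient, and $tB$ for the ball concentric with $B$ and $t$ times as large.

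LEMMA A.1. *Let $f\in C^\infty(U)\cap W$ and $g_n\in H$. If $g_n\to f$ in $L_{1,\mathrm{loc}}(U)$ and $\limsup\|g_n\|\le\|f\|$, then $f\in H$. When $m=p=1$, the norm $\int_U(|f|+|\nabla f|)$ may be used instead.* □

*Proof.* Let $V$ be open with compact closure in $U$. Lower semicontinuity gives $\liminf\|g_n\|_V\ge\|f\|_V$. Hence $\limsup\|g_n\|_{U\setminus V}\le\|f\|_{U\setminus V}$.

Take $\chi\in C_0^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $V$. The function $\chi f+(1-\chi)g_n$ belongs to $H$ and differs from $f$ by $(1-\chi)(g_n-f)$. By Rellich's theorem, the derivatives of $g_n-f$ of order less than $m$ tend to zero in $L_p$ on the support of $\chi$. Leibniz's rule gives

$$\limsup\|(1-\chi)(g_n-f)\|\le2\|f\|_{U\setminus V}.$$

The right side is arbitrarily small. The argument is the same for the other norm. □

LEMMA A.2. *If $H\ne W$, there are $\nu\in C_0^\infty(U)$ and $f\in C^\infty(U)\cap W$ with $J_\nu(f)<\inf_HJ_\nu$.* □

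*Proof.* Choose a smooth $f\in W\setminus H$ with $\|f\|=1$. By Lemma A.1, $f$ lies outside the $L_{1,\mathrm{loc}}$-closure of the unit ball of $H$. The Hahn–Banach theorem gives a bounded $\nu$, compactly supported in $U$, with

$$\sup\Big\{\int\nu g: g\in H,\ \|g\|\le1\Big\}<\int\nu f .$$

Mollifying $\nu$ at scale $\varepsilon$ changes $\int\nu g$ by $O(\varepsilon\|g\|)$, so we may take $\nu\in C_0^\infty(U)$. Rescale so that the left side is at most $1$ and the right side exceeds $1$. For $g\in H$ we then have $J_\nu(g)\ge\|g\|^p-p\|g\|\ge1-p$, whereas $J_\nu(f)<1-p$. □

**Proof of Theorem 3.1.** Suppose $H=W$, and let $f\in C^\infty(U)\cap W$ separate $(E,F)$. Take $g_n\in C_0^\infty(\mathbb R^r)$ converging to $f$, and $\chi\in C_0^\infty(U)$ equal to $1$ on $E\cup F$. Then $\chi f+(1-\chi)g_n$ lies in $C_0^\infty(\mathbb R^r)$, separates the condenser, and converges to $f$. This proves necessity in (a) and (c). The rest takes five steps.

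*Step 1: A cloud of balls.* Assume $mp<r$, so that $r\ge2$. By Sobolev's inequality,

$$\kappa\equiv\inf\{[\varphi]_{m,\mathbb R^r}^p:\varphi\in C_0^\infty(\mathbb R^r),\ \varphi\ge1\text{ on }B(0,1)\}>0 .$$

Fix $\nu\in C_0^\infty(U)$ and put $s=\operatorname{sign}\nu$. For each $z\in\delta\mathbb Z^r$ with $\nu(z)\ne0$, write $s_z=s(z)$ and define $a_z>0$ by

$$\kappa a_z^{r-mp}=\delta^r|\nu(z)| .$$

Then $\max a_z=o(\delta)$ as $\delta\to0$. Let $F_\delta$ be the union of the closed balls with center $z$ and radius $a_z$ for which $s_z=1$. Let $E_\delta$ be the union of those with $s_z=-1$. For small $\delta$, this is a condenser.

Let $u\in C^\infty(U)\cap W$ satisfy $|u|<1$ on $\operatorname{supp}\nu$. We claim that

$$\limsup_{\delta\to0}\operatorname{cap}(E_\delta,F_\delta)\le\|u\|^p+\int|\nu|(1-su)^p. \tag{A.1}$$

Take $\varphi$ as in the definition of $\kappa$ and set

$$u_\delta(x)=u(x)+\sum_z(s_z-u(x))\,\varphi\big((x-z)/a_z\big).$$

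For small $\delta$, the summands have disjoint supports and $u_\delta$ separates the condenser. On the support of the $z$th summand,

$$a_z^mD^\alpha u_\delta(x)=(s_z-u(z))(D^\alpha\varphi)\big((x-z)/a_z\big)+O(a_z)\qquad(|\alpha|=m),$$

while $a_z^mD^\alpha u_\delta=O(a_z)$ for $|\alpha|<m$. The contribution of this support to $\|u_\delta\|^p$ is therefore

$$a_z^{r-mp}\big\{(1-s_zu(z))^p[\varphi]_{m,\mathbb R^r}^p+O(a_z)\big\}.$$

Summing over $z$ gives a Riemann sum. Let $\delta\to0$ and then take the infimum over $\varphi$ to obtain (A.1).

*Step 2: The lower bound.* We claim that

$$\liminf_{\delta\to0}\operatorname{cap}^*(E_\delta,F_\delta)\ge\int|\nu|+\inf_HJ_\nu. \tag{A.2}$$

Taking $u=0$ in Step 1 shows that these capacities are bounded. It thus suffices to consider separating functions $g\in C_0^\infty(\mathbb R^r)$ with $\|g\|\le C$. We split off a spike at each ball, choosing an annulus as in Ansini and Braides (2002).

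Fix an integer $N$. Below, $C$ is independent of $g$, $\delta$ and $N$, while $C_N$ may depend on $N$. Let $Q_z$ be the cube of side $\delta$ centered at $z$. For small $\delta$, these cubes lie in $U$ and $a_z<2^{-N-1}\delta$.

Among the $N$ disjoint annuli $\{R/2<|x-z|<R\}$, with $R=2^{-j}\delta$ and $1\le j\le N$, choose one, $A_z$, with

$$[g]_{m,A_z}^p\le N^{-1}\|g\|_{Q_z}^p .$$

Write $R_z$ for its outer radius. Let $P_z$ be the polynomial of degree less than $m$ such that $D^\alpha(g-P_z)$ has mean zero on $A_z$ for all $|\alpha|<m$. Poincaré's inequality gives

$$[g-P_z]_{k,A_z}\le CR_z^{m-k}[g]_{m,A_z},\qquad0\le k\le m. \tag{A.3}$$

Fix $\eta\in C_0^\infty(B(0,1))$ equal to $1$ on $B(0,1/2)$, and put

$$w_z=\eta\big((x-z)/R_z\big)(g-P_z),\qquad \tilde g=g-\sum_zw_z\in H .$$

On $B(z,R_z/2)$, the derivatives of order $m$ of $w_z$ equal those of $g$, and those of $\tilde g$ vanish. On $A_z$, (A.3) bounds both $[w_z]_{m,A_z}^p$ and $[\tilde g]_{m,A_z}^p$ by $CN^{-1}\|g\|_{Q_z}^p$. Since $w_z$ is supported in $Q_z$, we also have $[g-\tilde g]_{k,U}\le C\delta$ for $k<m$. Consequently,

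$$\|\tilde g\|^p+\sum_z[w_z]_{m,\mathbb R^r}^p\le\|g\|^p+C/N+C\delta. \tag{A.4}$$

Let $\bar g_z$ be the mean of $g$ on $Q_z$, and put $b_z=\sup_{Q_z}|P_z-\bar g_z|$. Equivalence of norms on polynomials, (A.3), and Poincaré's inequality on $Q_z$ give

$$b_z\le C_N\delta^{-r/p}[P_z-\bar g_z]_{0,A_z}\le C_N\delta^{1-r/p}\|g\|_{Q_z}.$$

There are $O(\delta^{-r})$ cubes, so Hölder's inequality yields $\sum_z\delta^rb_z\le C_N\delta$.

On $B(z,a_z)$ we have $s_zw_z\ge1-s_z\bar g_z-b_z$. By scaling and the inequality $(1-t)_+^p\ge1-pt$,

$$[w_z]_{m,\mathbb R^r}^p\ge\kappa a_z^{r-mp}(1-s_z\bar g_z-b_z)_+^p\ge\delta^r|\nu(z)|\,(1-ps_z\bar g_z-pb_z).$$

The sum of the right sides is at least $\int|\nu|-p\int\nu\tilde g-C_N\delta$. Substitution in (A.4) gives

$$\|g\|^p\ge\int|\nu|+J_\nu(\tilde g)-C/N-C_N\delta .$$

Let $\delta\to0$ and then $N\to\infty$. This proves (A.2).

*Step 3: Sufficiency in (a).* If the two capacities agree on finite unions of balls, (A.1) and (A.2) give

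$$\inf_HJ_\nu\le\|u\|^p+\int|\nu|\{(1-su)^p-1\}.$$

Let $f\in C^\infty(U)\cap W$. For small $t>0$, apply this with $t^{p-1}\nu$ in place of $\nu$ and $u=tf$. Since $J_{t^{p-1}\nu}(tg)=t^pJ_\nu(g)$, division by $t^p$ yields

$$\inf_HJ_\nu\le\|f\|^p+\int|\nu|\,\frac{(1-stf)^p-1}{t}.$$

As $t\to0$, the right side tends to $J_\nu(f)$. Lemma A.2 now shows that $H=W$.

*Step 4: Part (b).* Put $I=(0,1)^k$. We show that $U$ is regular exactly when $U\times I$ is.

Suppose $U\times I$ is regular. Regard $f\in W$ as a function on the cylinder, approximate it there by smooth $g_n(x,y)$, and average over $y\in I$. By Jensen's inequality, the averages converge to $f$ in $W$.

Conversely, let $U$ be regular and $f\in W_p^m(U\times I)$. Dilate slightly in $y$ about the center of $I$, and then mollify in $y$. This approximates $f$ in norm by functions for which $y\mapsto f(\cdot,y)$ is a smooth $W$-valued map near $\operatorname{cl}I$. Bernstein polynomials approximate such a map, with $m$ derivatives, by finite sums $\sum y^\beta f_\beta(x)$ with $f_\beta\in W=H$. These sums belong to $H_p^m(U\times I)$.

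*Step 5: Sufficiency in (c).* Let $p=2$ and suppose that $h\ne0$ is orthogonal to $H$. Then $\sum_{|\alpha|\le m}(-1)^{|\alpha|}D^{2\alpha}h=0$ in $U$. This equation is elliptic, so $h$ is smooth. After scaling, $h\ge1$ on some closed ball $B\subset U$.

Let $S$ be the closure of $\{f\in C^\infty(U)\cap W:f\ge1\text{ on }B\}$. This convex set has a unique element $e\ne0$ of least norm, and every minimizing sequence converges to $e$. Equality of the capacities of $(\varnothing,B)$ therefore gives $e\in H$. But $h\in S$, so $\langle e,h\rangle\ge\|e\|^2>0$, a contradiction. □

The next three lemmas adapt standard arguments relating modulus to capacity (Fuglede, 1957; Hesse, 1975). For their counterparts in metric spaces, see Ambrosio, Gigli, and Savaré (2013) and Eriksson-Bique and Poggi-Corradini (2023). Fix increasing compact sets $K_j\subset U$ whose interiors cover $U$, with $\lambda(U\setminus K_j)\le2^{-j}$.

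LEMMA A.3. *Let $\rho\ge0$ be Borel with $\int_U\rho^p<\infty$, and let $\varepsilon>0$. There is a lower semicontinuous $\bar\rho\ge\rho$ on $\mathbb R^r$ that is bounded away from zero, is infinite off $U$, and satisfies $\int_U\bar\rho^p\le\int_U\rho^p+\varepsilon$.*

*Let $\rho_n\uparrow\bar\rho$ be bounded continuous functions with a common positive lower bound. If curves $\gamma_n$ start in a bounded set and $\int_{\gamma_n}\rho_n\le c$, then after reparametrization a subsequence converges uniformly to a nearly interior curve $\gamma$ with $\int_\gamma\bar\rho\le c$.* □

*Proof.* Take a lower semicontinuous majorant of $\rho1_U$ by the Vitali–Carathéodory theorem, and add a small multiple of $1+\sum_j1_{\mathbb R^r\setminus K_j}$. This gives $\bar\rho$.

The curves have bounded lengths, so the Arzelà–Ascoli theorem supplies a limit $\gamma$. For each fixed $j$,

$$\int_\gamma\rho_j\le\liminf_n\int_{\gamma_n}\rho_j\le c .$$

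Monotone convergence gives $\int_\gamma\bar\rho\le c$. Since $\bar\rho$ is infinite off $U$, the curve is nearly interior. □

LEMMA A.4. *For each condenser and each $\varepsilon>0$ there is a Lipschitz $w:\mathbb R^r\to[0,1]$, equal to $0$ on $E$ and $1$ on $F$, with $\int_U|\nabla w|^p\le M^*(E,F)+\varepsilon$.* □

*Proof.* If either set is empty, use a constant. Otherwise, choose a nearly optimal admissible $\rho$, and take $\bar\rho$ and $\rho_n$ from Lemma A.3. Let $d_n(x)$ be the infimum of $\int_\gamma\rho_n$ over all curves in $\mathbb R^r$ from $E$ to $x$. Then $d_n$ is Lipschitz, vanishes on $E$, and satisfies $|\nabla d_n|\le\rho_n$ almost everywhere.

Put $c_n=\min_Fd_n$. If $\lim c_n<1$, Lemma A.3 would give a nearly interior curve from $E$ to $F$ with $\int_\gamma\rho<1$. This contradicts admissibility. Take $w=\min(1,d_n/c_n)$ for large $n$. □

LEMMA A.5. *Let $f\in H_p^1(U)$, with Borel representatives of $f$ and $\nabla f$ fixed. For almost every nearly interior curve $\gamma$, the function $f\circ\gamma$ agrees almost everywhere with an absolutely continuous function having derivative $\nabla f(\gamma)\cdot\gamma'$. For almost every closed nearly interior curve, $\int_\gamma\nabla f\cdot dx=0$.* □

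*Proof.* Choose $g_n\in C_0^\infty(\mathbb R^r)$ with $\sum\|g_n-f\|<\infty$. The function $\sum(|g_n-f|+|\nabla g_n-\nabla f|)$ lies in $L_p(U)$, so it is integrable along almost every nearly interior curve. Along such a curve, $g_n\circ\gamma$ and its derivative converge in $L_1$ to $f\circ\gamma$ and $\nabla f(\gamma)\cdot\gamma'$. Both assertions follow. □

**Proof of Theorem 3.2.** Assume (a). Let $\rho\in L_p$ be admissible for $M(E,F)$ and take $\bar\rho$ from Lemma A.3. Define

$$f(x)=\min\Big\{1,\ \inf_\gamma\int_\gamma\bar\rho\Big\},$$

where $\gamma$ ranges over the curves in $U$ from $E$ to $x$, constant curves included. The infimum over curves in $K_j$ is lower semicontinuous in $x$, by Lemma A.3. Hence $f$ is Borel. It equals $0$ on $E$ and $1$ on $F$.

For every curve $\gamma$ in $U$ from $x$ to $y$, we have $|f(x)-f(y)|\le\int_\gamma\bar\rho$. Applying this to lines in a countable dense set of directions shows that $f\in W$ and $|\nabla f|\le\bar\rho$ almost everywhere.

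Almost every nearly interior curve from $E$ to $F$ has $\int_\gamma\bar\rho<\infty$. Its initial and final arcs lie in $U$, so $f\circ\gamma$ is continuous at both ends. Since $f\in H$, Lemma A.5 gives $\int_\gamma|\nabla f|\ge1$ for almost all these curves. Thus $M^*(E,F)\le\int_U\bar\rho^p$, and so $M^*\le M$. The reverse inequality is trivial. This proves (b), which implies (c).

Now assume (c), with $C=1$ if $p=1$. We use the level set truncation of Maz'ja (1985). Bounded smooth functions are dense in $W_p^1(U)$, and constants lie in $H$. It therefore suffices to treat $f\in C^\infty(U)\cap W$ with $0\le f\le1$.

Fix $N$. For $0\le k<N$, put

$$S_k=\{k<Nf<k+1\},\qquad E_{kj}=K_j\cap\{Nf\le k\},\qquad F_{kj}=K_j\cap\{Nf\ge k+1\}.$$

The function $N|\nabla f|1_{S_k}$ is admissible for $M(E_{kj},F_{kj})$. Lemma A.4 gives $w_{kj}\in H$ with values in $[0,1]$, equal to $0$ on $E_{kj}$ and $1$ on $F_{kj}$, such that

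$$\int_U|\nabla w_{kj}|^p\le CN^p\int_{S_k}|\nabla f|^p+1/j. \tag{A.5}$$

Suppose $p>1$. As $j\to\infty$, pass to weak limits $w_k\in H$. Almost everywhere, $w_k=0$ on $\{Nf\le k\}$ and $w_k=1$ on $\{Nf\ge k+1\}$. Hence $\nabla w_k$ vanishes almost everywhere off $S_k$. The sets $S_k$ are disjoint, so $f_N=N^{-1}\sum_kw_k$ satisfies

$$|f_N-f|\le1/N,\qquad\int_U|\nabla f_N|^p\le C\int_U|\nabla f|^p .$$

Thus $f_N\to f$ weakly in $W$, and $f\in H$.

Suppose $p=1$. Put $g_N=N^{-1}\sum_kw_{kN}$. Then $0\le g_N\le1$ and $|g_N-f|\le1/N$ on $K_N$, so $g_N\to f$ in $L_1(U)$. By (A.5), $\int_U|\nabla g_N|\le\int_U|\nabla f|+1/N$. Lemma A.1 gives $f\in H$. □

For the next proof we need two facts about $\psi\in W_s^1(\mathbb R^2)$, $1<s<\infty$.

(F1) Outside a set of $C_{1,s}$-capacity zero, every $z$ is a Lebesgue point of $\psi$ and satisfies $t^{-1}\int_{B(z,t)}|\nabla\psi|\to0$ as $t\to0$. Call such points *good*, and let $\psi(z)$ denote the Lebesgue value.

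The assertion about Lebesgue points is in Adams and Hedberg (1996, Section 6.2). The other assertion follows from Hölder's inequality when $s\ge2$. When $s<2$, one also uses that $t^{s-2}\int_{B(z,t)}|\nabla\psi|^s\to0$ outside a set of zero $(2-s)$-dimensional Hausdorff measure, and that such sets have zero capacity (Evans & Gariepy, 1992, Sections 2.4.3 and 4.7.2).

(F2) If the Lebesgue values of $\psi$ vanish on $\mathbb R^2\setminus U$ apart from a set of $C_{1,s}$-capacity zero, then $\psi$ is a limit in $W_s^1$ of functions in $C_0^\infty(U)$ (Adams & Hedberg, 1996, Theorem 9.1.3).

If $s=\infty$, then $\psi$ is Lipschitz and every point is good.

**Proof of Theorem 3.3.** The proof has four steps. Duality with conjugate functions was used for plane density problems by Lewis (1987) and by Giacomini and Trebeschi (2007).

*Step 1: Necessity.* Let $z_0,z_1$ lie in one component of $\mathbb R^2\setminus U$. Every closed curve in $U$ has the same winding number about both points. Hence the form

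$$\omega=d\arg\frac{z-z_1}{z-z_0}$$

equals $d\theta$ on $U$ for some $\theta\in C^\infty(U)$.

Let $\chi_j$ be smooth, equal to $0$ near $z_0$ and $z_1$, and equal to $1$ at distance at least $1/j$ from both. The function $f_j=\chi_j\,j\sin(\theta/j)$ is bounded and has bounded gradient, so it belongs to $W=H$. By Lemma A.5, almost every closed nearly interior curve satisfies $\int_\gamma df_j=0$ for all $j$.

If $\gamma$ avoids $z_0$ and $z_1$, this says that $\int_\gamma\cos(\theta/j)\,\omega=0$ for large $j$. Dominated convergence gives $\int_\gamma\omega=0$, so the two winding numbers agree. Winding numbers are locally constant off a curve, so countably many pairs $(z_0,z_1)$ detect all cuts. The cuts therefore have modulus zero.

*Step 2: Reduction of sufficiency to a dual statement.* Let $f\in C^\infty(U)\cap W$ be bounded. It suffices to find smooth $g_n$ on $\mathbb R^2$ with $\nabla g_n\to\nabla f$ in $L_p(U)$. Indeed, $U$ is connected, so after adding constants we have $g_n\to f$ in measure. Truncating $g_n$ at $\pm(1+\sup|f|)$ then gives convergence in $W$.

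Let $s$ be the exponent conjugate to $p$. By the Hahn–Banach theorem, we must show that $\int_UX\cdot\nabla f=0$ whenever $X\in L_s(U;\mathbb R^2)$ annihilates the gradients of all functions in $C_0^\infty(\mathbb R^2)$.

Extended by zero, such an $X$ is divergence free in the plane. Thus

$$X=\nabla^\perp\psi\equiv(-\partial_2\psi,\partial_1\psi),$$

where $\psi\in W_s^1(\mathbb R^2)$ vanishes outside a large disc.

*Step 3: If the cuts have modulus zero, $\psi$ is constant on the good points of each component of the complement.* Suppose instead that good points $z_0,z_1$ of one component satisfy $\psi(z_0)<a<b<\psi(z_1)$.

For almost every $t$, the supremum of $|\psi-\psi(z_i)|$ on the circle $\partial B(z_i,t)$ is at most

$$\int_{\partial B(z_i,t)}\big(|\nabla\psi|+t^{-1}|\psi-\psi(z_i)|\big)\,ds .$$

By (F1), the average of this quantity over $t\in(\varepsilon/2,\varepsilon)$ tends to zero with $\varepsilon$. We can therefore choose discs $D_i$ centered at $z_i$, with disjoint closures, such that the trace of $\psi$ is below $a$ on $\partial D_0$ and above $b$ on $\partial D_1$.

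Define $\zeta=a$ on $D_0$, $\zeta=b$ on $D_1$, and $\zeta=\min(b,\max(a,\psi))$ elsewhere. The traces match, so $\zeta$ is weakly differentiable and $|\nabla\zeta|\le|X|$.

Choose $\rho\in L_p$ with infinite integral along every cut, and take $\bar\rho$ and $\rho_n$ from Lemma A.3. Consider the closed curves in a fixed large disc that avoid $\frac12D_0\cup\frac12D_1$ and have different winding numbers about $z_0$ and $z_1$. Let $L_n$ be the infimum of $\int_\gamma\rho_n$ over these curves. Then $L_n\to\infty$, since otherwise Lemma A.3 would produce a cut with $\int_\gamma\bar\rho<\infty$.

A sufficiently fine mollification $\zeta_\varepsilon$ equals $a$ on $\frac12D_0$ and $b$ on $\frac12D_1$. By Sard's theorem, for almost every $t\in(a,b)$ its level set is a finite union of smooth Jordan curves. A transverse path from $z_0$ to $z_1$ crosses this union an odd number of times. Hence one of the curves separates $z_0$ from $z_1$. The coarea formula gives

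$$(b-a)L_n\le\int\rho_n|\nabla\zeta_\varepsilon| .$$

Letting $\varepsilon\to0$, we obtain

$$(b-a)L_n\le\int\rho_n|\nabla\zeta|\le\int_U\bar\rho\,|X|<\infty .$$

This contradicts $L_n\to\infty$.

*Step 4: Conclusion.* The complement has finitely many components. By Step 3, there is $\chi\in C_0^\infty(\mathbb R^2)$, constant near each component, that agrees with $\psi$ at all good points of the complement.

If $v$ is weakly differentiable and $\nabla v$ has compact support in $U$, integration by parts gives

$$\int_U\nabla^\perp v\cdot\nabla f=0. \tag{A.6}$$

This applies to $v=\chi$. When $s<\infty$, (F2) extends (A.6) to $v=\psi-\chi$. When $s=\infty$, the function $v=\psi-\chi$ is Lipschitz and vanishes off $U$. In that case apply (A.6) to $(|v|-\varepsilon)_+\operatorname{sign}v$ and let $\varepsilon\to0$. In either case $\int_UX\cdot\nabla f=0$. □

For the remaining proofs, $U$ is inner uniform. Let $\gamma:[0,t]\to U$ start at $x$ and satisfy $\operatorname{dist}(\gamma(s),\partial U)\ge s/L$. Put

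$$B_s=B(\gamma(s),s/(2L)),\qquad\Omega=\bigcup_{0<s\le t}B_s\subset U\cap B(x,2t).$$

For $g\in C^\infty(U)$, the derivative in $s$ of the mean $g_{B_s}$ is bounded by $Cs^{-r}\int_{B_s}|\nabla g|$. Moreover, $y\in B_s$ implies $s\ge|x-y|/2$. Integration in $s$ gives

$$|g(x)-g_{B_t}|\le C\int_\Omega|\nabla g(y)|\,|x-y|^{1-r}\,dy. \tag{A.7}$$

By Definition 2.4, every $x\in U$ starts such a curve of any length $t\le(\operatorname{diam}U)/5$. If $B$ is a ball containing $B(x,2t)$, then $\Omega$ lies in the component of $U\cap B$ containing $x$. That component thus contains a ball of radius $t/(2L)$. Three consequences follow:

- Only finitely many components of $U\cap B$ meet a given compact subset of $B$.
- For small $B$, the number of components meeting $\frac12B$ is bounded in terms of $r$ and $L$.
- The boundary has no Lebesgue density point, so $\lambda(\partial U)=0$.

A *patch* is a function $\theta1_V$, where $B$ is an open ball with rational center and radius, $V$ is a component of $U\cap B$, and $\theta\in C_0^\infty(\frac12B)$. Patches are smooth on $U$ and have bounded derivatives. The following lemma uses the local polynomial approximation of Jones (1981); compare Nandi, Rajala, and Schultz (2019).

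LEMMA A.6. *If $U$ is inner uniform, the patches span a dense subspace of $W_p^m(U)$ for all $m\ge1$ and $1\le p<\infty$.* □

*Proof.* Let $B$ have radius $\delta\le1$ and let $V$ be a component of $U\cap B$. Put $\tau=3L$, and let $V_k$ be the component of $U\cap\tau^kB$ containing $V$.

Join $x,y\in V$ as in Definition 2.4 and apply (A.7) to both halves of the curve. This gives

$$|g(x)-g(y)|\le I(x)+I(y),\qquad I(x)=C\int_{V_1}|\nabla g(z)|\,|x-z|^{1-r}\,dz .$$

Averaging over $y\in V$ and using Young's inequality, we obtain $[g-g_V]_{0,V}\le C\delta[g]_{1,V_1}$. The same estimate holds with $V_k$ and $V_{k+1}$ in place of $V$ and $V_1$, for $k<m$.

Let $f\in C^\infty(U)\cap W$. Choose a polynomial $P_V$ of degree less than $m$, highest coefficients first, so that $D^\alpha(f-P_V)$ has mean zero on $V_{|\alpha|}$ for $|\alpha|<m$. Iteration gives

$$[f-P_V]_{k,V}\le C\delta^{m-k}[f]_{m,U\cap\tau^mB},\qquad0\le k\le m. \tag{A.8}$$

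Take a lattice of rational balls $B$ of radius $\delta$, with the balls $\tau^mB$ of bounded overlap. Take also a partition of unity $\theta_B\in C_0^\infty(\frac12B)$ with $|D^\alpha\theta_B|\le C\delta^{-|\alpha|}$.

If $B\subset U$, then $\theta_Bf$ is already a patch. If $B$ meets $\partial U$, replace $\theta_Bf$ by the finite sum of patches $\sum_V\theta_BP_V1_V$. By (A.8) and Leibniz's rule, the total error has norm at most $C[f]_{m,U_\delta}$, where

$$U_\delta=\{x\in U:\operatorname{dist}(x,\partial U)<C\delta\}.$$

This tends to zero with $\delta$. □

**Proof of Theorem 3.4.** Let $T$ be the set of two-sided points, and suppose $C_{m,p}(T)=0$. For a patch $\theta1_V$, put

$$V^\circ=(U\cap B)\setminus V,\qquad Z=\operatorname{supp}\theta\cap\operatorname{cl}V\cap\operatorname{cl}V^\circ .$$

Local finiteness of the components shows that the compact set $Z$ lies in $T$.

For a compact set of $C_{m,p}$-capacity zero, there are $\eta_n\in C_0^\infty(\mathbb R^r)$, equal to $1$ near the set, that tend to zero in $W_p^m(\mathbb R^r)$ (Adams & Hedberg, 1996, Corollary 3.3.4). Take such functions for $Z$. Then $\eta_n\theta1_V\to0$ in $W$.

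Within the support of $(1-\eta_n)\theta$, the sets $\operatorname{cl}V$ and $\operatorname{cl}V^\circ$ are disjoint. A smooth function on $\mathbb R^r$ can therefore equal $1$ on the first and $0$ on the second there. Hence $(1-\eta_n)\theta1_V\in H$. Every patch thus belongs to $H$, and Lemma A.6 gives $H=W$.

Conversely, suppose $H=W$. By local finiteness, $T$ is covered by countably many sets

$$Z=\tfrac18B\cap\operatorname{cl}V\cap\operatorname{cl}V',$$

where $B$ is rational and $V\ne V'$ are components of $U\cap B$. We show that each has capacity zero.

Fix a small $t>0$. On bounded sets, $|y|^{1-r}\le C\mathcal K_1(y)$. Thus (A.7) gives

$$|g(x)|\le C\int_{V\cap B(x,2t)}\mathcal K_1(x-y)\big(|g(y)|+|\nabla g(y)|\big)\,dy$$

whenever $g\in C^\infty(\mathbb R^r)$, $x\in V$ and $B(x,2t)\subset B$.

Iterate this $m$ times, taking $t$ small enough that all points involved remain in $\frac14B$ when $x\in\frac18B$. The $m$-fold convolution of $\mathcal K_1$ is $\mathcal K_m$. Hence, for $x\in V\cap\frac18B$,

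$$|g(x)|\le C\,\mathcal K_m*\Big(1_{V\cap\frac14B}\sum_{|\alpha|\le m}|D^\alpha g|\Big)(x). \tag{A.9}$$

Both sides are continuous, so (A.9) holds on $Z$. The same is true with $V'$ in place of $V$.

Choose a patch $\theta1_V$ with $\theta=1$ on $\frac14B$, and $g_n\in C_0^\infty(\mathbb R^r)$ converging to it in $W$. Apply (A.9) to $g_n-1$ on $V$ and to $g_n$ on $V'$. On $Z$ we obtain

$$1\le|g_n-1|+|g_n|\le\mathcal K_m*h_n,$$

where $h_n\ge0$ has $L_p$ norm at most $C\|g_n-\theta1_V\|$. This tends to zero, so $C_{m,p}(Z)=0$. □

**Proof of Theorem 4.1.** List all pairs $(B_n,V_n)$ that occur in patches. Choose $\zeta_n\in C_0^\infty(B_n)$ equal to $1$ on $\frac12B_n$. We choose vectors $c_n\in\mathbb R^r$ inductively and put

$$\phi_n=\sum_{i\le n}c_i\zeta_i1_{V_i}.$$

Our aim is that the graphs of $\phi_n$ over the two sets

$$V_n\cap\tfrac12B_n\qquad\text{and}\qquad(U\setminus V_n)\cap\tfrac12B_n$$

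lie at a positive distance $d_n$ from each other. If either set is empty, put $d_n=1$.

At each point of $U$, $\phi_{n-1}$ takes the value of one of finitely many smooth maps $h_i:\mathbb R^r\to\mathbb R^r$, namely the subsums of $\sum_{j<n}c_j\zeta_j$. A common limit point of the two graphs would lie above some $z\in\partial U$. It would force $c_n=h_j(z)-h_i(z)$ for some $i,j$.

Since $\lambda(\partial U)=0$, these values form a null set in $\mathbb R^r$. We can therefore choose $c_n$ arbitrarily small outside it. Make it so small that $c_n\zeta_n$ has $C^n$ norm at most $2^{-n}$, and supremum norm at most $2^{-n-2}d_i$ for every $i<n$.

The limit $\phi$ is smooth and has bounded derivatives of every order. For each $n$, its two graphs remain at positive distance. Hence some $\Xi_n\in C_0^\infty(\mathbb R^{2r})$ equals $1$ on the first graph and $0$ on the second. Every patch belonging to $(B_n,V_n)$ can then be written as

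$$\theta(x)1_{V_n}(x)=\theta(x)\,\Xi_n(x,\phi(x)).$$

Corollary 3.4 of HSW approximates $\theta(x)\Xi_n(x,y)$ by networks on $2r$ inputs, with $m$ derivatives, uniformly on the compact closure of the graph of $\phi$. The derivatives of $\phi$ are bounded, so the chain rule turns this into approximation of the patch in $W_p^m(U)$. Lemma A.6 completes the proof. □
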